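# A short proof of the fast closure criterion for directed perfect maps of graphoids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independence models; Graphoid properties; Fast closure; Acyclic directed graphs; Perfect map

**Abstract.** Baioletti, Busanello and Vantaggi proved that a graphoid on a finite set has an acyclic directed perfect map if and only if, for some ordering of the variables, its maximal triples satisfy four conditions. We give a short, self-contained proof. A single description of d-separation in terms of parent sets yields both implications. It also reduces the Verma–Pearl theorem for graphoids, which the original proof takes as known, to an induction with one contraction step.

## 1. Introduction

An acyclic directed graph (DAG) encodes conditional independence statements through d-separation [7]. It is a perfect map of an independence model if it encodes exactly the statements of that model. Not every model has a perfect map, so one would like to recognize those that do.

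The graphoid closure $\bar J$ of a set $J$ of statements can be very large, but it is determined by its maximal triples, which form the fast closure $J_*$ [1,11]. Baioletti, Busanello and Vantaggi gave a sufficient condition on $J_*$ for the existence of a perfect map in [2], and a necessary and sufficient one in [3, Theorem 2].

Their proof relies on the Verma–Pearl theorem that boundary DAGs are independence maps [12], and on a procedure that recovers parent sets from $J_*$. Necessity is then proved condition by condition, and sufficiency by a case analysis on paths.

We prove the same theorem without quoting either of these two results. Call a triple $(A,B,C)$ *split* if each of its nodes lies, together with all its parents, in $A\cup C$ or in $B\cup C$. This property appears in [3] as an intermediate step, and here we make it the starting point. With $G_\pi$ denoting the DAG associated with an ordering $\pi$, we show that:

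1. in any DAG, the d-separated triples are those derivable from split triples by symmetry, decomposition and weak union;
2. the split triples of $G_\pi$ belong to $\bar J$;
3. the four conditions of [3] say that a triple is split in $G_\pi$.

By the first two facts, $G_\pi$ is perfect exactly when its split triples include the maximal triples of $\bar J$. The third fact turns this into the criterion.

Section 2 fixes the notation. Sections 3 and 4 prove the first two facts, and Section 5 proves the third and the theorem. Section 6 compares the argument with earlier ones and credits their ideas.

## 2. Graphoid

Let $S$ be a finite non-empty set. Let $S^{(3)}$ consist of the triples $\theta=(A,B,C)$ of pairwise disjoint subsets of $S$ with $A,B\neq\emptyset$. We put $\mathcal X=A\cup B\cup C$ and $\theta^T=(B,A,C)$, and we write $x$ for $\{x\}$.

Throughout, $J\subseteq S^{(3)}$ is arbitrary and $\bar J$ is its closure under the graphoid rules:

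- **G1** (Symmetry): from $(A,B,C)$ infer $(B,A,C)$;
- **G2** (Decomposition): from $(A,B\cup C,D)$ infer $(A,B,D)$;
- **G3** (Weak Union): from $(A,B\cup C,D)$ infer $(A,B,C\cup D)$;
- **G4** (Contraction): from $(A,B,C\cup D)$ and $(A,C,D)$ infer $(A,B\cup C,D)$;
- **G5** (Intersection): from $(A,B,C\cup D)$ and $(A,C,B\cup D)$ infer $(A,B\cup C,D)$.

We say that a triple *holds* if it is in $\bar J$ or one of its first two components is empty. The rules remain valid with this convention.

### 2.1. Generalized inclusion and fast closure

A triple $\theta'=(A',B',C')\in S^{(3)}$ is *g-included* in $\theta=(A,B,C)$, written $\theta'\sqsubseteq\theta$, if, possibly after exchanging $A$ and $B$,
$$A'\subseteq A,\qquad B'\subseteq B,\qquad C\subseteq C'\subseteq\mathcal X .$$
This is a partial order once each triple is identified with its transpose. It expresses derivability by G1–G3: G2 discards the nodes that do not occur in $\theta'$, and G3 moves the nodes of $C'\setminus C$ to the third component.

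The *fast closure* $J_*$ consists of the maximal triples of $\bar J$, one from each transposed pair. Since $S$ is finite,
$$\theta\in\bar J\iff\theta\sqsubseteq\tau\ \text{ for some }\tau\in J_*. \tag{1}$$

In [1,3] the maximal triples are taken from an auxiliary set $J^*$, which is easier to compute. They are the same triples, because $J^*\subseteq\bar J$ and every triple of $\bar J$ is g-included in one of $J^*$ [1]. How $J_*$ is computed plays no role below.

## 3. Graphs and maps

Let $G$ be a DAG on $S$. We write $pa(x)$ for the set of parents of $x$ and $fa(x)=x\cup pa(x)$ for its *family*. The set $an(C)$ consists of the nodes of $C$ and their ancestors.

A *walk* is a sequence of nodes in which consecutive nodes are joined by an arc, in either direction. A *path* is a walk without repeated nodes. An inner occurrence of a node is a *collider* if both neighbouring arcs of the walk point to it.

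**Definition 1.** A walk is *open given* $C$ if its colliders are in $an(C)$ and its inner non-colliders are outside $C$. A triple $(A,B,C)\in S^{(3)}$ is *d-separated* if no path from $A$ to $B$ is open given $C$. The DAG $G$ is an *I-map* for $\bar J$ if all d-separated triples are in $\bar J$. It is a *perfect map* if the d-separated triples are exactly those of $\bar J$.

It is well known that walks may replace paths in this definition, because a shortest open walk between two distinct nodes is a path. To check this, suppose that $w$ occurs twice and cut out the part between the two occurrences. The shorter walk can fail to be open only at $w$, and only if $w$ is inner there. If $w\in C$, both occurrences were colliders, and $w$ remains one. If $w\notin C$, failure means that $w$ is now a collider outside $an(C)$. But an open walk that enters a node outside $an(C)$ along an arrow must keep following the arrows, so by acyclicity it could not have returned to $w$.

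**Definition 2.** A triple $(A,B,C)\in S^{(3)}$ is *split* in $G$ if, for every $x\in\mathcal X$,
$$fa(x)\subseteq A\cup C\quad\text{or}\quad fa(x)\subseteq B\cup C .$$

The transpose of a split triple is also split.

**Proposition 1.** *In any DAG, a triple of $S^{(3)}$ is d-separated if and only if it is g-included in a split triple.*

**Proof.** ($\Rightarrow$) Let $(A,B,C)$ be d-separated. Add nodes to $A$ and to $B$ for as long as the triple stays d-separated. We show that the resulting triple is split.

Every $v\notin A\cup C$ is now joined to $B$ by a walk open given $C$: either $v\in B$ and the walk has length zero, or $v$ could not be added to $A$. Likewise, every $u\notin B\cup C$ is joined to $A$. Let $a\in A$, $b\in B$ and $c\in C$. If the displayed arcs were present, each of
$$a\leftarrow v\cdots B,\qquad A\cdots u\to b,\qquad A\cdots u\to c\leftarrow v\cdots B$$
would be an open walk from $A$ to $B$ (in the last one $u=v$ is allowed). Hence $a$ has no parent outside $A\cup C$, $b$ has no parent outside $B\cup C$, and $c$ does not have parents of both kinds. So the triple is split.

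($\Leftarrow$) Let $(A,B,C)$ be split, and let $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq\mathcal X$. Suppose that a path $\rho$ from $A'$ to $B'$ is open given $C'$. Every node of $\rho$ leads along the arrows to an endpoint or a collider, so it is in $an(\mathcal X)$. Moreover $an(\mathcal X)=\mathcal X$, since $\mathcal X$ contains the parents of its nodes.

Thus $\rho$ has a stretch from some $a\in A$ to some $b\in B$ whose inner nodes all lie in $C\subseteq C'$. These nodes are colliders, and two colliders are never consecutive. So the stretch is a single arc or has the form $a\to c\leftarrow b$. In both cases the family of a node of $\mathcal X$ contains $a$ and $b$, a contradiction. □

## 4. The DAG associated with an ordering

Given an ordering $\pi$ of $S$, let $S_{(x)}$ be the set of nodes preceding $x$.

**Definition 3.** The DAG $G_\pi$ has an arc $y\to x$ if and only if $y\in S_{(x)}$ and $(x,y,S_{(x)}\setminus y)\notin\bar J$.

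In $G_\pi$, for every $D\subseteq S_{(x)}$,
$$(x,D,S_{(x)}\setminus D)\text{ holds}\iff D\cap pa(x)=\emptyset. \tag{2}$$
Indeed, the sets $D$ satisfying the left side are closed under subsets by G3 and under disjoint unions by G5, and for singletons (2) is Definition 3. In particular, $pa(x)$ is the least $P\subseteq S_{(x)}$ for which $(x,S_{(x)}\setminus P,P)$ holds. So $G_\pi$ is the boundary DAG of [3,7].

**Proposition 2.** *Every triple that is split in $G_\pi$ belongs to $\bar J$.*

**Proof.** Let $\theta=(A,B,C)$ be split. We use induction on $|\mathcal X|$. Let $x$ be the last node of $\mathcal X$ in $\pi$. By symmetry we may assume $fa(x)\subseteq A\cup C$, so that $x\notin B$. Put $A_0=A\setminus x$ and $C_0=C\setminus x$.

The triple $(A_0,B,C_0)$ holds. This is trivial if $A_0=\emptyset$. Otherwise the triple is split, since $x$ is in the family of no earlier node, and the induction hypothesis applies.

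The triple $(x,B,A_0\cup C_0)$ also holds. Indeed, $B\subseteq S_{(x)}\setminus pa(x)$ and $pa(x)\subseteq A_0\cup C_0\subseteq S_{(x)}$, so it is g-included in $(x,S_{(x)}\setminus pa(x),pa(x))$, which holds by (2).

By G1 and G4, $(A_0\cup x,B,C_0)$ holds, and this triple g-includes $\theta$. □

## 5. Existence of a perfect map

### 5.1. The four conditions

For $\theta=(A,B,C)$, $T\subseteq S$ and $x\in S$, define as in [3]
$$\Pi(\theta,T,x)=\begin{cases}T\cap(A\cup C)&\text{if }C\subseteq T\subseteq\mathcal X\text{ and }x\in A,\\ T\cap(B\cup C)&\text{if }C\subseteq T\subseteq\mathcal X\text{ and }x\in B,\\ T&\text{otherwise.}\end{cases}$$

Put $R=S\setminus\mathcal X$. The conditions of [3] on $\theta$, relative to an ordering $\pi$, are the following.

- **C1:** whenever $c\in C$ and $S_{(c)}$ meets both $A$ and $B$, some $\tau\in J_*$ has $\Pi(\tau,S_{(c)},c)$ disjoint from $A$ or disjoint from $B$.
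- **C2:** whenever $a\in A$ and $S_{(a)}$ meets $B\cup R$, some $\tau\in J_*$ has $\Pi(\tau,S_{(a)},a)$ disjoint from $B\cup R$.
- **C3:** whenever $b\in B$ and $S_{(b)}$ meets $A\cup R$, some $\tau\in J_*$ has $\Pi(\tau,S_{(b)},b)$ disjoint from $A\cup R$.
- **C4:** whenever $c\in C$ and $S_{(c)}$ meets $R$, some $\tau\in J_*$ has $\Pi(\tau,S_{(c)},c)$ disjoint from $R$.

**Proposition 3.** *A triple $\theta\in S^{(3)}$ satisfies C1–C4 relative to $\pi$ if and only if it is split in $G_\pi$.*

**Proof.** Let $x\in S$ and $E\subseteq S$, and put $T=S_{(x)}$ and $D=T\cap E$. If $D=\emptyset$, then $pa(x)$ is automatically disjoint from $E$. If $D\ne\emptyset$, then
$$\Pi(\tau,T,x)\cap E=\emptyset\iff(x,D,T\setminus D)\sqsubseteq\tau ,$$
because both sides say that $\tau$ or $\tau^T$ is a triple $(A',B',C')$ with $x\in A'$, $D\subseteq B'$ and $C'\subseteq T\subseteq A'\cup B'\cup C'$. By (1) and (2), such a $\tau$ exists in $J_*$ exactly when $pa(x)$ is disjoint from $E$.

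Thus C2 says that $pa(a)\subseteq A\cup C$ for all $a\in A$, and C3 says that $pa(b)\subseteq B\cup C$ for all $b\in B$. Conditions C4 and C1 say that, for all $c\in C$, the set $pa(c)$ misses $R$ and at least one of $A$ and $B$. Together these statements are Definition 2. □

### 5.2. A necessary and sufficient condition

**Theorem 1** (Baioletti, Busanello and Vantaggi [3, Theorem 2]). *Let $S$ be finite and $J\subseteq S^{(3)}$. The graphoid closure $\bar J$ has a perfect map if and only if there is an ordering $\pi$ relative to which every $\theta\in J_*$ satisfies C1–C4. For every such ordering, $G_\pi$ is a perfect map.*

**Proof.** ($\Leftarrow$) By Propositions 3 and 2,
$$J_*\subseteq\{\text{triples split in }G_\pi\}\subseteq\bar J .$$
By (1), the triples g-included in a split triple are therefore exactly those of $\bar J$. By Proposition 1, they are also exactly the d-separated triples. So $G_\pi$ is a perfect map.

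($\Rightarrow$) Let $G$ be a perfect map, and let $\pi$ list parents before their children. For $y\in S_{(x)}$, consider the triple $(x,y,S_{(x)}\setminus y)$. If $y\to x$ is an arc of $G$, this triple is not d-separated. Otherwise it is split in $G$, because $fa(x)\subseteq x\cup(S_{(x)}\setminus y)$ and $fa(z)\subseteq S_{(x)}$ for all $z\in S_{(x)}$. It is then d-separated by Proposition 1. Since $G$ is perfect, Definition 3 gives $G=G_\pi$.

Now let $\theta\in J_*$. It is d-separated, so $\theta\sqsubseteq\tau$ for some split $\tau$ by Proposition 1. By Proposition 2, $\tau\in\bar J$, and maximality gives $\theta\in\{\tau,\tau^T\}$. Hence $\theta$ is split, and it satisfies C1–C4 by Proposition 3. □

Intersection was used only to obtain (2). The following example shows that the theorem needs it.

**Example 1.** On $S=\{1,2,3\}$, the triples $(3,1,2)$ and $(3,2,1)$ and their transposes form a set closed under G1–G4, in which all are maximal. Relative to $\pi=\langle1,2,3\rangle$, each of the two triples satisfies C2 with itself as $\tau$, while C1, C3 and C4 are vacuous. In a perfect map, node 3 would be isolated, so $(3,\{1,2\},\emptyset)$ would be d-separated. This triple is not in the set, so there is no perfect map.

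## 6. Related works and conclusions

Perfect maps have also been studied by other means. Verma and Pearl [13] gave an algorithm deciding whether one exists. De Waal and van der Gaag [4] found necessary conditions on the dominant triples of a semi-graphoid. Sadeghi [10] characterized the models having a perfect map through composition, singleton-transitivity and ordered stability. Peña [8] studied maps and dominant triples by means of elementary triples. For the criterion C1–C4 itself, we know of no earlier proof other than that of its authors.

The ingredients used above have the following sources.

- Definition 2 restates conditions (a)–(c) in the sufficiency proof of [3]. Section 7 of that paper observes that C1–C4 can be tested on parent sets.
- Proposition 1 is a form of the moralization criterion of Lauritzen, Dawid, Larsen and Leimer [6]. The closest version is Lemma 19 of Henson, Lal and Pusey [5], who also use it to prove soundness of d-separation, in a different setting. Their version keeps the conditioning set fixed. Extending open paths through a parent is a device of both [12] and [3], and [3] combines it with maximality.
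- Removing the last node and applying contraction, as in Proposition 2, is the idea of Verma and Pearl [12]. They also showed that a perfect map arises from an ordering.
- The arc-by-arc definition of $G_\pi$ is standard; see for instance [9].

The simplification comes from where maximality is used. In [3] it is applied to $J_*$, after the graph has been assumed perfect, and it serves only for necessity. Here it is applied once, to the d-separated triples of an arbitrary DAG. Proposition 1 then replaces the separate arguments for the four conditions and the case analysis for sufficiency. It also supplies three facts that [3] uses without proof:

- $G_\pi$ is an I-map, by Propositions 1 and 2. Only split triples need to be derived, so the four cases of the induction in [12] become one, in which no paths occur.
- If the maximal triples are d-separated, then so is every triple of $\bar J$.
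- Every perfect map is of the form $G_\pi$.

Finally, the extraction of basic triples from $J_*$ by generalized intersection [3, Proposition 2] is no longer needed, since each test on $\Pi$ in C1–C4 is just an instance of g-inclusion.

## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: inferential rules and algorithms, International Journal of Approximate Reasoning 50 (2009) 1097–1114.

[2] M. Baioletti, G. Busanello, B. Vantaggi, Acyclic directed graphs to represent conditional independence models, in: ECSQARU 2009, Springer, 2009, pp. 530–541.

[3] M. Baioletti, G. Busanello, B. Vantaggi, Acyclic directed graphs representing independence models, International Journal of Approximate Reasoning 52 (2011) 2–18.

[4] P.R. de Waal, L.C. van der Gaag, Stable independence in perfect maps, in: Proceedings of UAI 2005, pp. 161–168. arXiv:1207.1351.

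[5] J. Henson, R. Lal, M.F. Pusey, Theory-independent limits on correlations from generalised Bayesian networks, New Journal of Physics 16 (2014) 113043. arXiv:1405.2572.

[6] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491–505.

[7] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[8] J.M. Peña, Representing independence models with elementary triplets, 2016. arXiv:1612.01095.

[9] G. Raskutti, C. Uhler, Learning directed acyclic graphs based on sparsest permutations, 2013. arXiv:1307.0366.

[10] K. Sadeghi, Faithfulness of probability distributions and graphs, 2017. arXiv:1701.08366.

[11] M. Studený, Complexity of structural models, in: Proceedings of Prague Stochastics '98, 1998, pp. 521–528.

[12] T. Verma, J. Pearl, Causal networks: semantics and expressiveness, in: Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence, 1988. arXiv:1304.2379.

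[13] T. Verma, J. Pearl, An algorithm for deciding if a set of observed independencies has a causal explanation, in: Proceedings of UAI 1992, pp. 323–330.
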